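\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal X}
\newcommand{\Pc}{\mathcal P}
\newcommand{\En}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bk}{{\bm k}}
\newcommand{\bx}{{\bm x}}
\newcommand{\bW}{{\bm W}}
\newcommand{\bQ}{{\bm Q}}
\newcommand{\bS}{{\bm S}}
\newcommand{\bo}{{\bm\omega}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\mh}{\hat{\bm m}}
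\newcommand{\err}{\operatorname{err}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{\textbf{The Spectrum of a Mechanism Determines the Cost of Auditing It:}\\
\textbf{Optimal Audits of Fisher Information Loss and Hellinger Privacy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random canaries let a privacy auditor extract many tests from one training run. We determine how much a run is worth, for every mechanism, under two privacy notions: Fisher information loss (FIL) and R\'enyi differential privacy of order $1/2$. The answer has three parts. First, we give a black-box audit that is valid for any number of runs, however the canaries interact. Second, we express its error through one scalar random variable, a random frequency of the square root of the mechanism's density, and prove a matching lower bound for each mechanism. Third, we show that with a suitable canary distribution this audit is optimal, up to an absolute constant, among all adaptive audits of the worst-case claim. For example, the optimal relative error in auditing FIL from $n$ runs in dimension $N$ is of order $1/n+(nN)^{-1/2}$ for Gaussian noise and $1/n+(nN)^{-1/3}$ for Laplace noise.
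\end{abstract}

\section{Introduction}

A privacy audit runs a mechanism on chosen datasets and returns a lower confidence bound on its privacy parameter. Each run may require training a model, so the number $n$ of runs is the main cost. With a single inserted example, or \emph{canary}, the usual confidence intervals have width of order $1/\sqrt n$ \cite{JUO}.

Pillutla et al.\ \cite{PAK} showed how to do better for differential privacy (DP). They \emph{lift} the privacy claim to random datasets, insert $K$ random canaries, and reuse each run for $K$ tests. Their intervals shrink when the tests are weakly correlated. They also observe that additional canaries bias the audit, and they ask how the approach can be adapted to other privacy definitions, citing Fisher information loss \cite{HGM}.

Their correlations belong to a particular choice of tests. Large correlations could mean that the tests are poor or that the mechanism is hard to audit. Later work gives limits for guessing games \cite{KSL,XWW}, but a basic question remains: given a mechanism, what is the best that \emph{any} audit can achieve in $n$ runs?

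\paragraph{Contributions.} We answer this question for FIL and for R\'enyi DP of order $1/2$.
\begin{enumerate}
\item \textbf{Resolvent Audits}: We turn any attack score into a nonnegative statistic whose mean is bounded by the privacy claim (\S\ref{sec:audit}). To our knowledge, this is the first finite-sample black-box audit designed for FIL. It requires only that noise be added to the training data.
\item \textbf{The Optimal Error for Every Mechanism}: A mechanism and a canary distribution define a random frequency $\bk$. Theorem~\ref{thm:lift} gives the optimal error, up to absolute constants and for every $n$, as an explicit function of the law of $\bk$. Informally, one run is worth one draw of $\bk$.
\item \textbf{Optimality of Lifting}: For every mechanism, some distribution over datasets, sampled independently in each run, makes our audit optimal up to a constant among all adaptive audits of the worst-case claim (Theorem~\ref{thm:all}).
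\item \textbf{Explicit Rates}: We evaluate the formula for the Gaussian mechanism with overlapping canaries (\S\ref{sec:gauss}) and for FIL under additive noise (\S\ref{sec:fil}).
\end{enumerate}

\section{Background}\label{sec:back}

A mechanism $\A$ maps a dataset $x\in\X$ to an output with density $p(y|x)$. Its \emph{root density} $\varphi(x)=\sqrt{p(\cdot|x)}$ is a unit vector in the Hilbert space of square-integrable functions of $y$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product there. Thus $\langle\varphi(x),\varphi(x')\rangle$ is the Hellinger affinity of two output laws. A second mechanism $\B$ always has root density $\psi$. The output space contains a symbol $\bot$, for an aborted run, which $\A$ never outputs.

\begin{definition}[Privacy level]
Given a set $E$ of pairs of datasets and weights $c_e>0$, the \emph{level} of $\B$ is
\[
\ell(\B)=\sup_{e=\{x,x'\}\in E}c_e\,|\psi(x)-\psi(x')|^2 .
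\]
\end{definition}

We consider two instances.

\paragraph{Fisher Information Loss.} Let $\X=\R^N$. The Fisher information matrix has entries $I_{ij}(x)=4\langle\partial_i\psi,\partial_j\psi\rangle$, and FIL at most $\eta$ means $\|I(x)\|_{\rm op}\le\eta^2$ \cite{HGM}. As usual, a root density without weak derivatives is assigned infinite information. The bound holds almost everywhere exactly when $\psi$ has an $\eta/2$-Lipschitz version. We therefore take all pairs and $c_e=\|x-x'\|^{-2}$, so that $\ell=\eta^2/4$. Per-example FIL keeps only the pairs that differ in one example. The trace version of FIL bounds $\Tr I(x)$ and limits unbiased reconstruction attacks \cite{GKCM}.

\paragraph{Hellinger Privacy.} Let $\X$ be countable, let $E$ be the neighboring pairs, and let $c_e=1/4$. Then $1-2\ell$ is the least affinity between neighbors, and $-2\log(1-2\ell)$ is the R\'enyi DP parameter of order $1/2$. By data processing, $(1/\sigma)$-Gaussian DP implies $1-2\ell\ge e^{-1/(8\sigma^2)}$ \cite{DRS}, and $(\varepsilon,\delta)$-DP implies $1-2\ell\ge(1-\delta)/\cosh(\varepsilon/2)$ \cite{KOV}. A lower bound on $\ell$ thus audits these claims too. The first conversion is exact for the Gaussian mechanism.

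\paragraph{Audits and Their Error.} An audit chooses $n$ datasets, possibly at random and adaptively, observes one output for each, and returns a number $\mh$. It is \emph{valid} if $\Pb_\B(\mh>\ell(\B))\le\beta$ for every $\B$. The optimal error on $\A$ is
\[
\err_n(\A)=\inf\bigl\{t:\text{ some valid audit has }\Pb_\A(\mh\ge\ell(\A)-t)\ge1-\beta\bigr\}.
\]
The audit may be tailored to $\A$, but it must be valid for all mechanisms.

\paragraph{Notation.} We fix $\beta\in(0,1/16]$ and put $\rho=\min\{1,\log(1/\beta)/n\}$. Random variables are boldfaced. The symbol $\asymp$ denotes equality up to constant factors.

\paragraph{Related Work.} Audits with many canaries appear in \cite{PAK,SNJ,MMC,XWX}. Keinan et al.\ \cite{KSL} characterize when one-run guessing games are asymptotically tight for pure DP. Kim et al.\ \cite{KVA} study optimal R\'enyi DP audits with a single canary. Our bounds hold for each mechanism and each $n$, and Theorem~\ref{thm:all} ranges over all canary designs. Appendix~\ref{app:related} gives further discussion and credits the tools we use.

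\section{A Spectral Framework for Auditing with Random Canaries}

We first average the privacy claim over random datasets (\S\ref{sec:lift}) and give an audit of the averaged claim (\S\ref{sec:audit}). We then show that it is optimal for that claim (\S\ref{sec:spec}), and that the best averaging loses only a constant factor (\S\ref{sec:all}).

\subsection{From Worst-Case Claims to Lifted Claims}\label{sec:lift}

\begin{definition}[Lift]
A \emph{lift} consists of a distribution $\pi$ on an index set for datasets and a quadratic form $\Gamma(v)(x)$ on Hilbert-valued functions $v$ of the index. It has one of two types.
\begin{itemize}
\item \emph{Gaussian}: $\pi=\mathcal N(0,I_K)$, the index $x$ denotes the dataset $D+Ux$ for a fixed $D\in\R^N$ and matrix $U$, and $\Gamma(v)=\sum_{j=1}^K|\partial_jv|^2$.
\item \emph{Finite}: $\pi$ is positive on a finite set, and for symmetric weights $g\ge0$ and an \emph{offset} $\kappa\ge0$,
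\[
\Gamma(v)(x)=\frac1{2\pi(x)}\sum_{x'}g(x,x')\,|v(x)-v(x')|^2+\kappa(x)|v(x)|^2 .
\]
\end{itemize}
We write $\En(v)=\E_\pi\Gamma(v)$, and call $\En(\psi)$ the \emph{lifted level} of $\B$.
\end{definition}

The offset is zero except in \S\ref{sec:all}. We also write $(u,v)=\E_\pi\langle u,v\rangle$ and $\|v\|^2=(v,v)$.

In a Gaussian lift, $\Gamma(\psi)=\frac14\Tr(U^\top IU)\le\|U\|_F^2\,\ell(\B)$. This also holds for per-example FIL if each column of $U$ moves a single example. The basic finite lift is the \emph{cube lift}, which includes each of $K$ canaries with probability $1/2$, as in \cite{SNJ}. Here $\pi$ is uniform on $\{0,1\}^K$ and $\Gamma(v)(x)=\frac14\sum_j|v(x)-v(x^j)|^2$, where $x^j$ is $x$ with bit $j$ flipped. Then $\Gamma(\psi)\le K\ell(\B)$. In both cases, a lower bound on the lifted level gives a lower bound on the level.

\subsection{From Averaged Tests to Resolvent Scores}\label{sec:audit}

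Let $L\succeq0$ be the operator on $L^2(\pi)$ with $\En(v)=(v,Lv)$. It is the Ornstein--Uhlenbeck operator for a Gaussian lift, and a graph Laplacian plus $\kappa$ for a finite lift. For $a>0$, its \emph{resolvent}
\[
G_a=(a+L)^{-1}=\int_0^\infty e^{-at}e^{-tL}\,dt
\]
has a nonnegative symmetric kernel. For the Gaussian and cube lifts, $aG_ah(x)$ is the mean of $h$ at a noisy copy of $x$. The copy has correlation $e^{-\bm\tau}$ with $x$, where $\bm\tau$ is exponential with rate $a$.

Let $h(x,y)\ge0$ be any score of how well the dataset $x$ explains the output $y$, with $h(\cdot,y)\in L^2(\pi)$. Algorithm~\ref{alg} compares the score of the true dataset with the mean score of its noisy copies. The mechanism is never run on the copies.

\begin{algorithm}[h]
\caption{Resolvent Audit}\label{alg}
\begin{algorithmic}[1]
\Require Mechanism, lift $(\pi,\Gamma)$, score $h$, rate $a>0$, number of runs $n$, failure probability $\beta$.
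\For{$i=1,\dots,n$}
\State Draw $\bx_i\sim\pi$ and run the mechanism on it to obtain $\bm y_i$.
\State $\bW_i\gets h(\bx_i,\bm y_i)\big/\bigl[G_ah(\cdot,\bm y_i)\bigr](\bx_i)$, with $\bW_i=0$ if the numerator is zero.
\EndFor
\State \textbf{Return} $\mh\gets\max\bigl\{0,\ (\beta\,\bW_1\cdots\bW_n)^{1/n}-a\bigr\}$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:valid}
For every lift, score, rate and mechanism $\B$, we have $\E_\B\bW_i\le a+\En(\psi)$. Consequently $\Pb_\B(\mh>\En(\psi))\le\beta$.
\end{proposition}

The proof is in Appendix~\ref{app:upper}. A poor score can cost power, but it cannot affect validity.

\subsection{From Empirical Correlations to the Spectral Sample}\label{sec:spec}

Decompose $\varphi=\sum_\lambda\varphi_\lambda$ into eigenspaces of $L$. Since $\|\varphi\|=1$, we can define a random variable $\bk\ge0$ by
\[
\Pb(\bk=\lambda)=\|\varphi_\lambda\|^2 .
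\]
We call $\bk$ the \emph{spectral sample} of $\A$. It is a random Hermite degree for a Gaussian lift and a random Fourier degree for the cube lift. Its mean $\mu=\En(\varphi)$ is the lifted level.

Let $\Lambda>0$ be any number with $\Gamma(\varphi)\le\Lambda$ almost everywhere. The main case is the true level in the units of the lift, that is, $\|U\|_F^2\,\ell(\A)$ or $K\ell(\A)$. Define
\begin{equation}\label{eq:R}
T(a)=\E\frac{(\bk-\mu)^2}{a+\bk},\qquad
R_n=\underbrace{\Lambda-\mu}_{\text{bias}}\;+\;\underbrace{\min_{a\ge\Lambda}\{\rho a+T(a)\}}_{\text{statistical error}} .
\end{equation}
An \emph{audit of the lift} is any procedure that observes $n$ runs on independent draws from $\pi$ and satisfies $\Pb_\B(\mh>\En(\psi))\le\beta$ for every $\B$. Let $\err_n^{\rm lift}(\A)$ be the infimum of the $t$ for which such an audit has $\Pb_\A(\mh\ge\Lambda-t)\ge1-\beta$.

\begin{theorem}\label{thm:lift}
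For every lift without offset, every $\A$ and $\Lambda$ as above, and every $n\ge1$,
\[
R_n/21\;\le\;\err_n^{\rm lift}(\A)\;\le\;4R_n .
\]
Algorithm~\ref{alg} attains the upper bound with $h=\varphi$ and the minimizing $a$.
\end{theorem}

The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}. The auditor cannot observe $\bk$, but $\bW_i$ has exactly the same harmonic mean as $a+\bk$, which suffices for the upper bound. For the lower bound, we apply the same resolvent to $\varphi$. This damps the high frequencies and keeps the function nonnegative. After normalization it gives a more private mechanism that $n$ runs cannot distinguish from $\A$.

Since $T(a)\le\Var(\bk)/a$, the choice $a=\Lambda+\sqrt{\Var(\bk)/\rho}$ gives
\begin{equation}\label{eq:var}
R_n\le(\Lambda-\mu)+2\sqrt{\rho\Var(\bk)}+\rho\Lambda .
\end{equation}
Theorem~\ref{thm:lift} also covers infinite variance, which occurs already for Laplace noise.

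\paragraph{A Fixed Number of Runs.} For fixed $n$, including $n=1$, we can identify the exact constant. Consider a sequence of mechanisms and lifts without offset, such as one with a growing number of canaries. Call $c$ \emph{attainable} if there are audits of these lifts with $\Pb_\A(\mh\ge c\Lambda)\to1$.

\begin{corollary}\label{cor:few}
The supremum of the attainable $c$ is at most $\beta^{1/n}$. Equality holds if and only if $\bk/\Lambda\to1$ in probability.
\end{corollary}

\subsection{From a Fixed Lift to All Adaptive Audits}\label{sec:all}

An auditor could change the design, adapt it to earlier runs, or use the claim for all pairs at once. We show that choosing the lift accounts for all of these options.

Put $\ell_0=\ell(\A)$. Let $\Pc$ be a finitely supported distribution on $E$, and let $\pi_\Pc$ be the law of a uniformly chosen endpoint of a pair drawn from $\Pc$. Let $\pi\ge\pi_\Pc/2$ be a finitely supported distribution on $\X$. The \emph{pair lift} $(\Pc,\pi)$ is the finite lift with
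\[
g(x,x')=c_e\Pc(e)\ \text{ for }e=\{x,x'\},\qquad \kappa(x)=\Bigl(2-\frac{\pi_\Pc(x)}{\pi(x)}\Bigr)\ell_0 .
\]
The offset adds a known constant to every lifted level:
\begin{equation}\label{eq:pair}
\En(\psi)=\ell_0+\E_{e\sim\Pc}\,c_e|\psi(x)-\psi(x')|^2\le\ell_0+\ell(\B).
\end{equation}
Hence Algorithm~\ref{alg}, with $\ell_0$ subtracted from its output, is a valid audit of the worst-case level. Moreover $\Gamma(\varphi)\le2\ell_0$. Let $R_n(\Pc,\pi)$ be \eqref{eq:R} with $\Lambda=2\ell_0$.

\begin{theorem}\label{thm:all}
For FIL, per-example FIL and Hellinger privacy, every mechanism with $0<\ell(\A)<\infty$ and every $n\ge1$ satisfy
\[
\frac1{33}\inf_{\Pc,\pi}R_n(\Pc,\pi)\;\le\;\err_n(\A)\;\le\;4\inf_{\Pc,\pi}R_n(\Pc,\pi).
\]
For each pair lift, the nonadaptive audit above has error at most $4R_n(\Pc,\pi)$.
\end{theorem}

\section{Auditing the Gaussian Mechanism}\label{sec:gauss}

\paragraph{Correlation between Canaries.} In the cube lift, $\bk$ is the size of a random set $\bS\subseteq\{1,\dots,K\}$ with $\Pb(\bS=S)=|\hat\varphi(S)|^2$, where $\hat\varphi$ is the Fourier--Walsh transform. Let $b_J$ be the mean affinity between the output laws before and after flipping the bits in $J$. Parseval's identity gives $b_J=\E(-1)^{|\bS\cap J|}$. Hence, for $i\ne j$,
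\begin{equation}\label{eq:cov}
\Pb(i\in\bS)=\frac{1-b_i}2,\qquad
\operatorname{Cov}(\mathbb I_{i\in\bS},\mathbb I_{j\in\bS})=\frac{b_{ij}-b_ib_j}4 .
\end{equation}
With the canaries in random order, the indicator vector of $\bS$ has an exchangeable Bernoulli law in the sense of \cite{PAK}. Let $\mu_1=\Pb(i\in\bS)$ and $\mu_2=\Pb(i,j\in\bS)$ be its first two moments. Take $\Lambda=K\ell(\A)$, with $\ell(\A)$ bounded below by a constant. Since $\bk\le K$, we have $T(a)\asymp\Var(\bk)/a$ for $a\ge\Lambda$. Theorem~\ref{thm:lift} becomes
\begin{equation}\label{eq:xbern}
\frac{\err_n^{\rm lift}(\A)}K\;\asymp\;\bigl(\ell(\A)-\mu_1\bigr)+\sqrt{\rho\Bigl(\frac{\mu_1-\mu_2}K+\mu_2-\mu_1^2\Bigr)}+\rho .
\end{equation}
The middle term has the form found in the second-order intervals of \cite{PAK}. Here the moments depend only on the mechanism and the canaries, and no choice of tests can improve the order of the bound.

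For example, suppose $\A$ releases the parities of $K/2$ disjoint pairs of bits through randomized response. No single bit can be guessed from the output better than by chance. Yet $\bk$ is twice a binomial variable, so the relative error is of order $\rho+\sqrt{\rho/K}$.

\paragraph{Overlapping Canaries.} Now let $\A$ release the sum of its inputs, which lie in the unit ball of $\R^d$, plus $\mathcal N(0,\sigma^2I_d)$ noise. Use arbitrary unit vectors $z_1,\dots,z_K$ as canaries.

\begin{proposition}\label{prop:gauss}
The cube lift has zero bias. With constants depending only on $\sigma$,
\[
\frac{\err_n^{\rm lift}(\A)}{\Lambda}\;\asymp\;\rho+\frac{\sqrt\rho}K\Bigl(\sum_{i,j}(z_i^\top z_j)^2\Bigr)^{1/2}.
\]
\end{proposition}

The sum is always at least $\max\{K,K^2/d\}$, and its mean for independent uniform canaries is $K+K(K-1)/d$. The best rate for a cube lift is therefore $\rho+\sqrt{\rho/\min\{K,d\}}$, and random canaries attain it. The terms $1/K$ and $1/d$ agree with the decay of correlations measured in \cite[\S4]{PAK}.

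\section{Auditing Fisher Information Loss}\label{sec:fil}

\paragraph{Additive Noise.} Let $\A(x)=x+\bxi$ on $\R^N$. The coordinates of $\bxi$ are independent, with a common even density of finite Fisher information. Let $\varphi_0$ be the square root of the density of $\bxi$, and let $\bo$ have density $|\hat\varphi_0|^2$, where $\hat\varphi_0$ is the unitary Fourier transform. Put $\bQ=\|\bo\|^2/N$. In this case Gaussian lifts are optimal up to a constant among all adaptive audits.

\begin{theorem}\label{thm:add}
We have $\ell_0:=\ell(\A)=\E\bQ$, and $R^\star_n/21\le\err_n(\A)\le4R^\star_n$, where
\[
R^\star_n=\min_{a\ge\ell_0}\Bigl\{\rho a+\E\frac{(\bQ-\ell_0)^2}{a+\bQ}\Bigr\}.
\]
In particular, with absolute constants,
\[
\frac{\err_n(\A)}{\ell(\A)}\asymp
\begin{cases}\rho+(\rho/N)^{1/2}&\text{for Gaussian noise,}\\ \rho+(\rho/N)^{1/3}&\text{for Laplace noise.}\end{cases}
\]
\end{theorem}

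\paragraph{Random vs.\ Deterministic Canaries.} The audit behind Theorem~\ref{thm:add} is also valid for the trace version of FIL. For Gaussian noise, it certifies half of the true trace in $O(\log(1/\beta))$ runs, whatever the dimension. An audit that uses $n$ fixed datasets needs $n>N/2$ to do so. Indeed, let $\Pi$ be the projection onto their affine hull. The mechanism $x\mapsto\Pi x+\bxi$ agrees with $\A$ on all of them, and its trace is at most a fraction $(n-1)/N$ of that of $\A$.

\paragraph{Output Perturbation.} Hannun et al.\ \cite{HGM} release trained parameters with Gaussian noise. In a Gaussian lift, after scaling, this is $\A(x)=F(x)+\mathcal N(0,I_d)$ for a possibly nonlinear $F$.

\begin{proposition}\label{prop:output}
Suppose $F$ has bounded continuous first and second derivatives. Let $M=(\nabla F)^\top\nabla F$, where $\nabla F$ is the Jacobian. Then $\mu=\frac14\E\Tr M$ and
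\[
\Var(\bk)=\tfrac14\E\Tr M+\tfrac1{16}\Var(\Tr M)+\tfrac18\E\|M\|_F^2+\tfrac14\E\|\nabla^2F\|_F^2 .
\]
\end{proposition}

Together with \eqref{eq:var}, this bounds the error in terms of the size and variability of the total leakage, the effective rank of $M$, and the curvature of the training map. Proofs for \S\ref{sec:gauss} and \S\ref{sec:fil} are in Appendix~\ref{app:examples}.

\section{Conclusion}

For FIL and Hellinger privacy, the optimal error of an audit is determined by the spectrum of the mechanism's root density. A nonadaptive randomized audit attains it up to a constant. This answers the question of \cite{PAK} about FIL and shows that lifting is an optimal strategy for both notions.

\paragraph{Limitations.} We do not determine the optimal error for $(\varepsilon,\delta)$-DP or for other R\'enyi orders. Audits that use a whole trade-off curve test a stronger claim and are not subject to our lower bounds. The results count runs and ignore computation. The optimal score uses the density of $\A$, the resolvent must be evaluated exactly, and we give no efficient method for finding the best lift in general.

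\appendix

\section{Related Work}\label{app:related}

\subsection{Auditing with Many Canaries}
The idea of lifting, and the question of how correlations limit its benefit, come from \cite{PAK}. One-run guessing audits were analyzed in \cite{SNJ} and extended to trade-off curves in \cite{MMC,XWX}. Interference is identified as an obstacle in \cite{XWW,KSL} and reduced by canary design in \cite{DDY}. Xiang et al.\ \cite{XWW} argue that the noise dimension limits the useful number of canaries in their framework. Proposition~\ref{prop:gauss} gives a two-sided statement of this kind for all audits of a cube lift. For fixed bounded tests, a $1/n$ remainder already follows from the empirical Bernstein inequality \cite{MP}. The new content of \eqref{eq:xbern} is that it identifies the optimum over all tests.

\subsection{Statistical and Analytic Tools}
Donoho \cite{Donoho} showed that the Fisher information of a sampled density admits nontrivial lower confidence bounds but no nontrivial upper ones. Mansouri \cite{Mansouri} bounds the Fisher information of classifier predictions from below for subpopulation audits. Describing statistical difficulty by Hellinger distance goes back to Le Cam, Birg\'e \cite{Birge}, and Donoho and Liu \cite{DL}. Obtaining a randomized design by a minimax argument is due to Chernoff \cite{Chernoff}. Our contribution to this approach is to solve the resulting optimization over mechanisms in spectral terms.

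Lemma~\ref{lem:barta} is the classical ground-state inequality \cite{Barta,DV}, which we prove by the Schur test. Spectral samples come from the theory of noise sensitivity \cite{BKS,GPS}. Confidence bounds from products of nonnegative statistics are standard; see \cite{WR}.

\section{Guarantees for the Resolvent Audit}\label{app:upper}

The lemmas in this appendix allow an offset.

\subsection{Validity}

\begin{lemma}\label{lem:barta}
Let $0\le h\in L^2(\pi)$. Put $W=h/G_ah$ on $\{h>0\}$ and $W=0$ elsewhere. Every real $f\in L^2(\pi)$ with $\En(f)<\infty$ satisfies $\E_\pi[Wf^2]\le a\E_\pi f^2+\En(f)$.
\end{lemma}

\begin{proof}
For $C>0$, let $z=f\min\{W,C\}$ and $J=(f,z)=\E_\pi[f^2\min\{W,C\}]<\infty$. The function $z$ vanishes where $h$ does. Where $h(x)$ and $h(x')$ are positive,
\[
2z(x)z(x')\le z(x)^2\frac{h(x')}{h(x)}+z(x')^2\frac{h(x)}{h(x')} .
\]
Integrating against the nonnegative symmetric kernel of $G_a$ gives
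\[
(z,G_az)\le\E_\pi\bigl[\mathbb I_{h>0}\,z^2\,G_ah/h\bigr]\le J .
\]
By Cauchy--Schwarz, $J^2=(f,z)^2\le\bigl(a\E_\pi f^2+\En(f)\bigr)(z,G_az)$. Hence $J\le a\E_\pi f^2+\En(f)$. Let $C\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
We may assume $\En(\psi)<\infty$. Apply Lemma~\ref{lem:barta} to $h(\cdot,y)$ and $f=\psi(\cdot)(y)$, and integrate over $y$. This gives $\E_\B\bW_i\le a+\En(\psi)$. The runs are independent, so Markov's inequality gives
$\Pb_\B\bigl(\beta\prod_i\bW_i>(a+\En(\psi))^n\bigr)\le\beta$.
\end{proof}

\subsection{Power}

Since $\frac1{a+\bk}=\frac1{a+\mu}-\frac{\bk-\mu}{(a+\mu)(a+\bk)}$, we have
\begin{equation}\label{eq:moments}
\E\frac{\bk-\mu}{a+\bk}=-\frac{T(a)}{a+\mu},\qquad
\E\frac1{a+\bk}=\frac1{a+\mu}+\frac{T(a)}{(a+\mu)^2}.
\end{equation}

\begin{lemma}\label{lem:power}
With $h=\varphi$ and $a$ minimizing \eqref{eq:R}, Algorithm~\ref{alg} satisfies $\Pb_\A(\mh\ge\Lambda-4R_n)\ge1-\beta$.
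\end{lemma}

\begin{proof}
Under $\A$, the output has density $\varphi^2$ and $1/\bW_i=G_a\varphi/\varphi$. Therefore, for every $a>0$,
\begin{equation}\label{eq:W}
\E_\A\bW_i^{-1}=(\varphi,G_a\varphi)=\E\frac1{a+\bk},\qquad
\E_\A\bW_i^{-2}\le\|G_a\varphi\|^2=\E\frac1{(a+\bk)^2}.
\end{equation}
If $\rho=1$, then $R_n\ge\Lambda$ and there is nothing to prove. Otherwise $\beta^{1/n}=e^{-\rho}$. Put $H=1/\E_\A\bW_i^{-1}$. By \eqref{eq:moments}, $a+\mu-T(a)\le H\le a+\mu$. Markov's inequality for $\prod_i\bW_i^{-1}$ shows that $\prod_i\bW_i\ge\beta H^n$ with probability at least $1-\beta$. On this event,
\[
\mh\ge e^{-2\rho}H-a\ge\mu-T(a)-2\rho(a+\mu)\ge\mu-T(a)-4\rho a,
\]
because $\mu\le\Lambda\le a$. The right side is at least $\Lambda-4R_n$.
\end{proof}

With Proposition~\ref{prop:valid} and \eqref{eq:pair}, this proves the upper bounds in Theorems~\ref{thm:lift} and~\ref{thm:all}.

\section{Lower Bounds}\label{app:lower}

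\subsection{Nearby Mechanisms with Better Privacy}

\begin{lemma}\label{lem:two}
Suppose that either the datasets are independent draws from $\pi$ and $\|\psi-\varphi\|^2\le\rho/4$, or they are chosen adaptively and $\sup_x|\psi(x)-\varphi(x)|^2\le\rho/4$. Then no event determined by the audit has probability at least $1-\beta$ under $\A$ and at most $\beta$ under $\B$.
\end{lemma}

\begin{proof}
Given the past, the affinity of the next run is at least $1-\rho/8$. By induction, the transcripts have affinity $b\ge(1-\rho/8)^n$. Thus $b^2>e^{-n\rho/2}\ge\sqrt\beta\ge4\beta$. Let $P$ and $Q$ be the transcript densities. Cauchy--Schwarz gives $b^2\le\int\min(P,Q)\int\max(P,Q)\le2\int\min(P,Q)$. The two error probabilities of any test sum to at least $\int\min(P,Q)$, which exceeds $2\beta$.
\end{proof}

Such a $\B$ therefore gives $\err_n^{\rm lift}(\A)\ge\Lambda-\En(\psi)$ in the first case, and $\err_n(\A)\ge\ell(\A)-\ell(\B)$ in the second. We use two constructions of $\B$.

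\paragraph{Aborting.} Run a mechanism with probability $q$ and output $\bot$ otherwise. This multiplies its level by $q$, and likewise its lifted level if there is no offset. It multiplies the affinity with $\A$ by $\sqrt q$. Applying this to $\A$ with $\sqrt q=1-\rho/8$ gives
\begin{equation}\label{eq:abort}
\err_n^{\rm lift}(\A)\ge\rho\Lambda/8,\qquad \err_n(\A)\ge\rho\,\ell(\A)/8 .
\end{equation}

\paragraph{Damping High Frequencies.} The function $G_a\varphi$ is not a root density, since its norm varies with $x$. The next lemma shows that a short step towards it can be normalized at only second-order cost.

\begin{lemma}\label{lem:damp}
Consider any lift, possibly with an offset. For $a\ge\Lambda$ and $0<\theta\le1/10$, there is a mechanism with
\[
\En(\psi)\le\Lambda-\theta\,T(a),\qquad\|\psi-\varphi\|^2\le2\theta^2\,T(a)/a .
\]
\end{lemma}

\begin{proof}
Write $T=T(a)$ and define
\[
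w=\varphi-(a+\mu)G_a\varphi,\qquad v=\varphi-\theta w,\qquad\psi=v/|v| .
\]
Since $G_a\varphi\ge0$, we have $v\ge(1-\theta)\varphi$ pointwise. So $|v|\ge9/10$ and $\psi$ is a root density. The function $w$ is obtained from $\varphi$ by the spectral multiplier $(\lambda-\mu)/(a+\lambda)$. Since $a\ge\Lambda$,
\begin{equation}\label{eq:w}
\|w\|^2\le\frac Ta,\qquad
\En(w)+\Lambda\|w\|^2=\E\frac{(\bk+\Lambda)(\bk-\mu)^2}{(a+\bk)^2}\le T .
\end{equation}

\emph{Normalization.} Nonzero vectors $u,u'$ satisfy
\begin{equation}\label{eq:polar}
|u-u'|^2=(|u|-|u'|)^2+|u||u'|\,\Bigl|\frac u{|u|}-\frac{u'}{|u'|}\Bigr|^2 .
\end{equation}
Taking $u=v(x)$ and $u'=\varphi(x)$ gives $|\psi-\varphi|^2\le2\theta^2|w|^2$. With \eqref{eq:w}, this proves the distance bound. We also have
\begin{equation}\label{eq:norm}
\En(\psi)\le\E_\pi\bigl[\Gamma(v)/|v|^2\bigr].
\end{equation}
For a Gaussian lift, this follows from the chain rule. For a finite lift, \eqref{eq:polar} gives
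\[
|\psi(x)-\psi(x')|^2\le\tfrac12\bigl(|v(x)|^{-2}+|v(x')|^{-2}\bigr)|v(x)-v(x')|^2,
\]
which we sum against the symmetric weights $g$. The offset contributes $\E_\pi\kappa$ to both sides of \eqref{eq:norm}.

\emph{The first-order gain.} Let $\Gamma(\cdot,\cdot)$ be the bilinear form of $\Gamma$, and put $X=\Gamma(\varphi,w)-\Lambda\langle\varphi,w\rangle$. By \eqref{eq:moments},
\begin{equation}\label{eq:X}
\E_\pi X=\E\frac{(\bk-\Lambda)(\bk-\mu)}{a+\bk}=T+\frac{(\Lambda-\mu)T}{a+\mu}\ge T .
\end{equation}
Expanding the squares and using $\Gamma(\varphi)\le\Lambda$ gives
\[
\Lambda|v|^2-\Gamma(v)=\Lambda-\Gamma(\varphi)+2\theta X+\theta^2\bigl(\Lambda|w|^2-\Gamma(w)\bigr)\ge2\theta X-\theta^2\Gamma(w).
\]

\emph{The second-order cost.} Since $\bigl||v|-1\bigr|\le\theta|w|$ and $(1+|v|)/|v|^2\le3$, we have $\bigl||v|^{-2}-1\bigr|\le3\theta|w|$. Also $|v|^{-2}\le2$. Cauchy--Schwarz gives $|X|\le\sqrt{\Lambda\Gamma(w)}+\Lambda|w|$, so $|w||X|\le\frac12\Gamma(w)+\frac32\Lambda|w|^2$. Dividing the last display by $|v|^2$,
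\[
\Lambda-\frac{\Gamma(v)}{|v|^2}\ge2\theta X-6\theta^2|w||X|-2\theta^2\Gamma(w)\ge2\theta X-9\theta^2\bigl(\Gamma(w)+\Lambda|w|^2\bigr).
\]
Take expectations and use \eqref{eq:w}, \eqref{eq:norm} and \eqref{eq:X}. This gives $\Lambda-\En(\psi)\ge(2\theta-9\theta^2)T\ge\theta T$.
\end{proof}

\subsection{Optimality for a Fixed Lift (Theorem~\ref{thm:lift} and Corollary~\ref{cor:few})}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lift}]
Let $t=\err_n^{\rm lift}(\A)$. Lemma~\ref{lem:two} with $\B=\A$ gives $\Lambda-\mu\le t$.

If $T(\Lambda)\le\rho\Lambda$, then $R_n\le t+2\rho\Lambda\le17t$ by \eqref{eq:abort}.

Otherwise, since $T$ is continuous and nonincreasing, some $a>\Lambda$ has $T(a)=\rho a$. Lemma~\ref{lem:damp} with $\theta=1/10$ gives a mechanism with $\|\psi-\varphi\|^2\le\rho/50$ and $\En(\psi)\le\Lambda-T(a)/10$. By Lemma~\ref{lem:two}, $T(a)\le10t$. Hence $R_n\le t+2T(a)\le21t$.
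\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:few}]
Rescale $\Gamma$ so that $\Lambda=1$. Suppose $\bk\to1$ in probability. For fixed $a$, \eqref{eq:W} shows that the mean of $\bW_i^{-1}$ tends to $1/(a+1)$ and its variance tends to zero. So every $c<\beta^{1/n}(a+1)-a$ is attainable. Letting $a\downarrow0$ covers every $c<\beta^{1/n}$.

Conversely, let $c$ be attainable. We have $\mu\le1$ and $T(1)\le\E|\bk-\mu|\le2$. Consider any subsequence along which $\mu\to\mu_0$ and $T(1)\to T_0$. Take $\theta$ small enough that $b=1-\theta^2T_0$ satisfies $b^2>\beta^{1/n}$. Let $\B$ run the mechanism of Lemma~\ref{lem:damp}, with $a=1$, with probability $q\in(\beta^{1/n}/b^2,1]$, and abort otherwise.

The affinity of the $n$-run transcripts is at least $(\sqrt q\,b)^n-o(1)$. By Cauchy--Schwarz it is at most $\sqrt{\Pb_\B(\mh\ge c)}+\sqrt{\Pb_\A(\mh<c)}$. So eventually $\Pb_\B(\mh\ge c)>\beta$, and validity forces $c\le q(1-\theta T(1))$. The same argument applies with $\A$ in place of the damped mechanism. Taking limits and letting $q$ decrease, we obtain
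\[
c\le\beta^{1/n}\frac{1-\theta T_0}{(1-\theta^2T_0)^2}\qquad\text{and}\qquad c\le\beta^{1/n}\mu_0 .
\]
Thus $c\le\beta^{1/n}$. If the supremum equals $\beta^{1/n}$, then $\mu_0=1$ and, taking $\theta$ small, $T_0=0$. This holds along every such subsequence. Since $\E|\bk-\mu|\le\sqrt{2T(1)}$, it follows that $\bk\to1$ in probability.
\end{proof}

\subsection{Optimality among Adaptive Audits (Theorem~\ref{thm:all})}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:all}]
Fix $t>\err_n(\A)$. We consider mechanisms that have a density with respect to the reference measure of $\A$, together with an atom at $\bot$. By Lemma~\ref{lem:two}, none satisfies all of the constraints
\begin{equation}\label{eq:constraints}
c_e|\psi(x)-\psi(x')|^2\le\ell_0-t\quad(e=\{x,x'\}\in E),\qquad
|\psi(x)-\varphi(x)|^2\le\rho/4\quad(x\in\X).
\end{equation}
Measurability in $x$ is automatic here: either $\X$ is countable, or the first constraints make $\psi$ continuous.

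\emph{Finitely many constraints suffice.} Let $\mathcal K$ be the weakly compact set of nonnegative functions of $y\ne\bot$ with norm at most one. Identify $z\in\mathcal K$ with the root density $\bar z=(z,\sqrt{1-|z|^2})$. Suppose $z_\alpha\to z$ and $z'_\alpha\to z'$ weakly. Then $|\bar z_\alpha-(z,0)|^2\to1-|z|^2$, the same holds for $z'$, and
\[
\langle\bar z_\alpha,\bar z'_\alpha\rangle=\langle z,z'\rangle+\langle\bar z_\alpha-(z,0),\ \bar z'_\alpha-(z',0)\rangle+o(1).
\]
Cauchy--Schwarz gives $\limsup\langle\bar z_\alpha,\bar z'_\alpha\rangle\le\langle\bar z,\bar z'\rangle$. Each constraint in \eqref{eq:constraints} therefore defines a closed subset of the compact space $\mathcal K^\X$. So some finite subfamily is already infeasible.

\emph{Choosing the lift.} Squared Hellinger distance is jointly convex in the two densities. Each constraint is thus convex under mixtures of mechanisms. By the separating hyperplane theorem, there are finitely supported weights $\alpha_e,\gamma_x\ge0$, not all zero, such that every mechanism satisfies
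\[
\sum_e\alpha_e\bigl(c_e|\psi(x)-\psi(x')|^2-\ell_0+t\bigr)+\sum_x\gamma_x\bigl(|\psi(x)-\varphi(x)|^2-\rho/4\bigr)\ge0 .
\]
Taking $\psi=\varphi$ shows that $\alpha\ne0$. Normalize $\alpha$ and $\gamma$ to distributions $\Pc$ and $\pi'$, with $\pi'=\pi_\Pc$ if $\gamma=0$. Put $\pi=(\pi'+\pi_\Pc)/2$. For the pair lift $(\Pc,\pi)$ and $\Lambda=2\ell_0$, the last display and \eqref{eq:pair} give
\begin{equation}\label{eq:imp}
\|\psi-\varphi\|^2\le\rho/8\quad\Longrightarrow\quad\En(\psi)\ge\Lambda-t .
\end{equation}

\emph{Bounding $R_n$.} Taking $\psi=\varphi$ in \eqref{eq:imp} gives $\Lambda-\mu\le t$. If $T(\Lambda)\le\rho\Lambda$, then $R_n\le t+4\rho\ell_0\le33t$ by the second bound in \eqref{eq:abort}. Otherwise, choose $a>\Lambda$ with $T(a)=\rho a$. Lemma~\ref{lem:damp} with $\theta=1/10$ and \eqref{eq:imp} give $T(a)\le10t$, so $R_n\le21t$. Now let $t\downarrow\err_n(\A)$.
\end{proof}

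\section{Spectra of Specific Mechanisms: Details}\label{app:examples}

\subsection{The Gaussian Mechanism (Proposition~\ref{prop:gauss})}

Two Gaussians with covariance $\sigma^2I_d$ whose means differ by $z$ have affinity $e^{-\|z\|^2/(8\sigma^2)}$. Hence $\ell_0=(1-e^{-1/(8\sigma^2)})/2$ and $\Gamma(\varphi)=K\ell_0=\Lambda$ everywhere, so the bias is zero. Flipping bits $i$ and $j$ moves the mean by $\pm z_i\pm z_j$ with uniform signs. Thus $b_{ij}=b_ib_j\cosh(z_i^\top z_j/(4\sigma^2))$, and \eqref{eq:cov} gives
\[
\Var(\bk)=K\ell_0(1-\ell_0)+\frac{e^{-1/(4\sigma^2)}}4\sum_{i\ne j}\Bigl(\cosh\frac{z_i^\top z_j}{4\sigma^2}-1\Bigr)\asymp\sum_{i,j}(z_i^\top z_j)^2 .
\]
The expression multiplying $\rho$ under the root in \eqref{eq:xbern} is $\Var(\bk)/K^2$, so the claim follows. \qed

\subsection{Additive Noise (Theorem~\ref{thm:add})}

\emph{The level.} By Plancherel's identity, $\langle\varphi(x),\varphi(x')\rangle=\E\cos(\bo^\top(x-x'))$. Since $2(1-\cos u)\le u^2$, with equality to leading order at zero, the level is $\|\E\bo\bo^\top\|_{\rm op}$. This holds for every additive noise density. If the density is invariant under signed permutations of the coordinates, the matrix is scalar and the level equals $\E\|\bo\|^2/N$.

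\emph{Upper bound.} Use the Gaussian lift with $U=sI_N$, for which $\mu=\Lambda=Ns^2\ell_0$. For $r\in(0,1)$, let $\bx,\bx'$ be standard Gaussian vectors with correlation $r$. Mehler's formula gives
\[
\E r^{\bk}=\E\cos\bigl(s\,\bo^\top(\bx-\bx')\bigr)=\E\exp\bigl(-(1-r)Ns^2\bQ\bigr).
\]
So $\bk$ has the law of a Poisson variable with random mean $Ns^2\bQ$. In this coupling, $\bk/(Ns^2)\to\bQ$ in $L^1$ as $s\to\infty$. The function $u\mapsto(u-\ell_0)^2/(a+u)$ is Lipschitz on $[0,\infty)$, so $\limsup_sR_n/(Ns^2)\le R_n^\star$. Dividing the output of Algorithm~\ref{alg} by $Ns^2$ gives a valid audit of the level. Lemma~\ref{lem:power} now yields $\err_n(\A)\le4R_n^\star$.

\emph{Lower bound.} Let $L_0=-\Delta/N$ act on functions of $y\in\R^N$. Its resolvent is convolution with a positive kernel, and the spectral law of $\varphi_0$ is the law of $\bQ$. The proof of Lemma~\ref{lem:damp} applies with a one-point index set, $\Gamma(v)=\langle v,L_0v\rangle$ and $\Lambda=\mu=\ell_0$. In this case \eqref{eq:norm} is an equality. Writing $T(a)=\E[(\bQ-\ell_0)^2/(a+\bQ)]$, we obtain a root density $\psi_0$ with
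\[
\langle\psi_0,L_0\psi_0\rangle\le\ell_0-T(a)/10,\qquad|\psi_0-\varphi_0|^2\le T(a)/(50a).
\]
It is invariant under signed permutations. The mechanism that adds noise with density $\psi_0^2$ therefore has level $\langle\psi_0,L_0\psi_0\rangle$, and its distance from $\A$ is the same at every dataset. The two cases in the proof of Theorem~\ref{thm:lift}, now with the adaptive part of Lemma~\ref{lem:two}, give $R_n^\star\le21\err_n(\A)$.

\emph{Gaussian noise.} Scale so that $\ell_0=1$. Then $N\bQ$ is chi-squared with $N$ degrees of freedom. For $a\ge1$,
\[
\frac{(\E|\bQ-1|)^2}{a+1}\le T(a)\le\frac2{Na},
\]
so $T(a)\asymp1/(Na)$. Minimizing over $a\ge1$ gives $R_n^\star\asymp\rho+\sqrt{\rho/N}$.

\emph{Laplace noise.} For the density $e^{-|u|}/2$, each coordinate of $\bo$ has density proportional to $(1+4\omega^2)^{-2}$. After scaling, $\bQ$ is therefore an average of $N$ independent copies of a variable $\bm Z\ge0$ with mean one and $\Pb(\bm Z>u)\asymp u^{-3/2}$ for $u\ge1$. For $a\ge1$ we have $T(a)\asymp\E f(\bQ-1)$, where $f(u)=\min\{u^2/a,|u|\}$.

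Split each summand according to whether it exceeds $Na$, and center both parts. Since $f(u+u')\le4u^2/a+2|u'|$,
\[
\E f(\bQ-1)\le\frac4{Na}\E[\bm Z^2\mathbb I_{\bm Z\le Na}]+4\E[\bm Z\,\mathbb I_{\bm Z>Na}]=O\bigl((Na)^{-1/2}\bigr).
\]
Conversely, some summand exceeds $2Na$ with probability of order $N(Na)^{-3/2}$. On that event $f(\bQ-1)\ge a$. Thus $T(a)\asymp(Na)^{-1/2}$. Up to constants, the minimum is attained at $a=\max\{1,(\rho^2N)^{-1/3}\}$, which gives $R_n^\star\asymp\rho+(\rho/N)^{1/3}$. \qed

\subsection{Output Perturbation (Proposition~\ref{prop:output})}

The Hermite expansion gives $\E\bk=\sum_i\|\partial_i\varphi\|^2$ and $\E\bk(\bk-1)=\sum_{i,j}\|\partial_i\partial_j\varphi\|^2$. Let $\bxi=\bm y-F(x)$ and $\bm u=(\nabla F)^\top\bxi$, so that $\bm u\sim\mathcal N(0,M)$ given $x$. Then
\[
\frac{\nabla\varphi}\varphi=\frac{\bm u}2,\qquad
\frac{\nabla^2\varphi}\varphi=\frac14\bm u\bm u^\top-\frac12M+\frac12\sum_j\bxi_j\nabla^2F_j .
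\]
The first identity gives $\mu$. For the second, use $\E\|\bm u\|^4=(\Tr M)^2+2\|M\|_F^2$ and $\E\,\bm u^\top M\bm u=\|M\|_F^2$ given $x$. Odd moments of $\bxi$ vanish, so
\[
\E\bk(\bk-1)=\E\bigl[\tfrac1{16}(\Tr M)^2+\tfrac18\|M\|_F^2+\tfrac14\|\nabla^2F\|_F^2\bigr].
\]
Adding $\mu-\mu^2$ gives the variance. \qed

\end{document}
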